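# Complete Shape Inference for Conjunctive Property-Graph Queries, and Its Limits under Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composable query turns one property graph into another, and whoever consumes the result needs to know which schema constraints it satisfies. Seifer, Hernández, Lämmel, and Staab gave a sound test for this question, for a conjunctive fragment of G-CORE and for ProGS shapes without counting, path expressions, or recursion. Their test answers *yes* or *unknown*. For the same languages, we give a test that is sound and complete. It also covers unions of queries, and pipelines in which only the last query creates nodes or edges. This problem is 2ExpTime-complete, even for one query with an acyclic pattern, so no polynomial-time encoding in the description logic $\mathcal{ALCHOI}$ can be exact. For unrestricted pipelines, we prove an effective dichotomy for output constraints that mention no identifiers. If the constraint is equivalent to one in a syntactic class that we call $\forall\exists$, inference is decidable for all pipelines. Otherwise it is undecidable for a suitable target label and two fixed queries. Inference of $\forall\exists$-shapes through arbitrary pipelines is 3ExpTime-complete.

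## 1 Introduction

Queries in G-CORE [3] return property graphs and can therefore be chained into pipelines. Shapes in ProGS [4] describe which property graphs count as valid. *Shape inference* connects the two: given shapes for the input and a query, it asks whether a candidate shape holds on every possible result.

Seifer et al. [1] study this question for the conjunctive query fragment SGCQ and the shape fragment sProGS. They reify graphs in RDF, derive $\mathcal{ALCHOI}$ axioms from the query and the input shapes, and test entailment. Their main theorem states that this test is sound. A failed test gives no information. The same holds for their earlier method for SPARQL [2], where the problem is shown to be NP-hard. For pipelines, they pass inferred shapes or axioms from one step to the next. Neither paper determines whether the problem is decidable, for one query or for several.

We answer both questions. The answer depends on the nodes and edges that a query *creates*. A created element stands for an entire match of the query pattern. Immediately after its creation, all its neighbours come from that same match. Its properties are therefore Boolean combinations of properties of single input elements, and this leads to a decidable logic. A second query, however, can mark the element according to a *relation* between the matched nodes. A shape can then detect whether all created elements have been marked, which is enough to describe a grid. We determine exactly which identifier-free constraints can be used in this way.

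### 1.1 Contributions

All results concern finite graphs and the fragments SGCQ and sProGS, with the semantic conventions of Section 2.

1. We replace the sound test of [1] by a sound and complete one. It extends to unions, which [1] leaves as future work, and to pipelines in which only the last query creates elements.
2. We give a sound and complete test for arbitrary pipelines when the candidate is a $\forall\exists$-shape. Input shapes remain unrestricted.
3. We show that the two tests are optimal: the problems are 2ExpTime-complete and 3ExpTime-complete, respectively.
4. We show that every identifier-free constraint that is not equivalent to a $\forall\exists$-constraint makes inference undecidable, for a suitable target label and two fixed queries of which only the first creates elements.

### 1.2 Roadmap of the Paper

Section 2 recalls the languages, and Section 3 states the problem and our theorems. Section 4 maps graphs, shapes, and queries to first-order logic. Section 5 builds the two tests from these mappings. Section 6 presents the metatheory, Section 7 discusses related work, and Section 8 concludes. Appendix A contains the full proofs.

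## 2 Foundations

### 2.1 Property Graphs and Shapes

A *property graph* has finitely many nodes and edges, together called its *elements*. Each edge $e$ has endpoints $\mathrm{src}(e)$ and $\mathrm{tgt}(e)$. Each element has an identifier and finitely many *attributes*, namely labels and key-value pairs. A key may have several values. Identifiers, labels, keys, and values come from infinite supplies.

A *test* is a label $l$, a key $k$, a pair $k{=}v$, or an identifier $c$. It holds at an element that has, respectively, that label, some value for $k$, the value $v$ for $k$, or that identifier. Tests, constraints, shapes, and variables each have a *kind*, node or edge, and apply only to elements of that kind.

**Definition 1 (sProGS [1]).** With $t$ ranging over tests, *constraints* are given by
$$\phi_N ::= \top \mid t \mid \neg\phi_N \mid \phi_N\wedge\phi_N \mid \exists^{\rightarrow}\phi_E \mid \exists^{\leftarrow}\phi_E ,$$
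$$\phi_E ::= \top \mid t \mid \neg\phi_E \mid \phi_E\wedge\phi_E \mid {\Rightarrow}\phi_N \mid {\Leftarrow}\phi_N .$$
Here $\exists^{\rightarrow}$ and $\exists^{\leftarrow}$ ask for an outgoing and an incoming edge, while $\Rightarrow$ and $\Leftarrow$ move to the target and the source of an edge. A *shape* $\langle t,\phi\rangle$ consists of a *target* $t$, which is a label, key, or identifier, and a constraint $\phi$. A graph is *valid* for the shape if each of its elements that satisfies $t$ also satisfies $\phi$.

We use $\vee$ and $\bot$ as abbreviations. Two constraints are *equivalent* if they hold at the same elements of every graph.

**Definition 2 ($\forall\exists$-Constraints).** Let $\Diamond$ range over $\exists^{\rightarrow},\exists^{\leftarrow},\Rightarrow,\Leftarrow$. *Positive* constraints $P$, *$\forall\exists$-constraints* $U$, and *$\exists\forall$-constraints* $W$ are given by
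$$P ::= \top\mid\bot\mid t\mid P\wedge P\mid P\vee P\mid\Diamond P,$$
$$U ::= P\mid\neg P\mid U\wedge U\mid U\vee U\mid\neg\Diamond\neg U,$$
$$W ::= P\mid\neg P\mid W\wedge W\mid W\vee W\mid\Diamond W.$$
A *$\forall\exists$-shape* is a shape with a $\forall\exists$-constraint.

Pushing a negation inwards turns $\neg U$ into some $W$, and $\neg W$ into some $U$. Both running example shapes of [1] are $\forall\exists$-shapes. So are the counterparts of the Simple SHACL constraints $A$, $\exists\rho.A$, and $\forall\rho.A$ of [2], under any target.

### 2.2 Property Graph Queries

An SGCQ $\mathcal B\Leftarrow\Gamma$ has a *pattern* $\Gamma$ and a *template* $\mathcal B$. Both are finite sets of node components $(x,S)$ and edge components $(x,y){:}(z,S)$. In the pattern, $S$ is a set of attribute tests on $x$ or $z$, respectively. In the template, $S$ is a set of assignments $\oplus l$, $\oplus k{=}v$, $\ominus l$, and $\ominus k$. A template variable is *bound* if it occurs in the pattern, and *fresh* otherwise.

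We fix three conventions under which the construction in [1] is unambiguous.

- An edge variable $z$ has the same endpoint variables $\mathrm{src}(z),\mathrm{tgt}(z)$ throughout the template. If $z$ is bound, it also occurs with these endpoints in the pattern.
- No component both sets and removes the same label or key. The proofs in [1] assume this as well.
- A fresh variable yields one new element per match. New elements differ from each other, from all earlier elements, and from all identifiers mentioned in shapes.

**Definition 3 (Queries).** A *query* $q$ is a finite union of SGCQs with disjoint variables, called its *rules*. It is *non-creating* if it has no fresh variables.

A *match* of a rule in $G$ maps its pattern variables to elements of $G$, respecting kinds, endpoints, and tests. We extend each match $\mu$ to the fresh variables of the rule by their new elements. The graph $q(G)$ consists of all $\mu(x)$, for template variables $x$ and matches $\mu$ of the rule of $x$. The edge $\mu(z)$ leads from $\mu(\mathrm{src}(z))$ to $\mu(\mathrm{tgt}(z))$.

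Each template component contributes to its element the attributes that this element had in $G$, modified by $S$. Setting a key replaces its old values. The attributes in $q(G)$ are the union of all contributions.

If $x$ is a template variable and $\mu(x)=u$, we call $(x,\mu)$ an *occurrence* of $u$. A new element has exactly one occurrence.

Let $\mathrm{Add}(x)$ contain $l$ if a component for $x$ has $\oplus l$, and contain $k$ and $k{=}v$ if one has $\oplus k{=}v$. For bound $x$, let $\mathrm{Keep}(x)$ contain all identifier tests, each label that some component for $x$ does not remove, and all tests on a key that some component for $x$ neither sets nor removes. For fresh $x$, let $\mathrm{Keep}(x)=\emptyset$. Definition 3 then gives:

> **(T)** A test $t$ holds at $u$ in $q(G)$ if and only if, for some occurrence $(x,\mu)$ of $u$, either $t\in\mathrm{Add}(x)$, or $t\in\mathrm{Keep}(x)$ and $t$ holds at $u$ in $G$.

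**Example 4.** Let $q_{\mathsf{peer}}$ match two $\mathsf{Agent}$ nodes $x,y$ that have $\mathsf{obs}$ edges to a common node. Its template is $\{(x,\emptyset),(y,\emptyset),(x,y){:}(z,\{\oplus\mathsf{peer}\})\}$, with $z$ fresh. Every result is valid for
$$s_{\mathsf{peer}}=\langle\mathsf{Agent},\ \exists^{\rightarrow}(\mathsf{peer}\wedge{\Rightarrow}\mathsf{Agent})\rangle,$$
because exchanging the two agents in a match gives another match.

### 2.3 Guarded Negation

The *guarded negation fragment* (GNFO) of first-order logic is built from relational atoms and equalities, over variables and constants, using $\wedge$, $\vee$, $\exists$, and negations $\alpha\wedge\neg\psi$. The *guard* $\alpha$ must be an atom containing all free variables of $\psi$. A formula with at most one free variable can always be negated, using the guard $x=x$.

**Theorem 5 (Bárány, ten Cate, and Segoufin [5]; stated with constants in [6, Theorem 2.2]).** *Every satisfiable GNFO sentence has a finite model, and satisfiability is decidable in 2ExpTime.*

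## 3 Formalizing the Problem

An *instance* consists of a finite set of shapes $\mathcal S_{\mathrm{in}}$, a *pipeline* $Q=(q_1,\dots,q_m)$ of queries with $m\geq1$, and a shape $s$. Let $Q(G)=q_m(\cdots q_1(G)\cdots)$. We write $(\mathcal S_{\mathrm{in}},Q)\models s$ if $Q(G)$ is valid for $s$ whenever $G$ is valid for $\mathcal S_{\mathrm{in}}$. *Shape inference* is the problem of deciding this relation. The main theorem of [1] gives a sufficient condition for it when $Q$ is one SGCQ.

Algorithm 1 outlines our procedure. Its components are defined in Sections 4 and 5.

> **Algorithm 1.** *Input:* an instance satisfying (a) or (b) of Theorem 6.
>
> 1. Let $\Sigma=\Sigma_{\mathrm{graph}}\cup\{\mathrm{valid}(s')\mid s'\in\mathcal S_{\mathrm{in}}\}$.
> 2. In case (a), construct $\Sigma'$ and $\mathrm{viol}$ by Definition 13. Otherwise use Definition 14.
> 3. Return YES if $\Sigma\cup\Sigma'\cup\{\mathrm{viol}\}$ is unsatisfiable, and NO otherwise.

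**Theorem 6 (Soundness and Completeness).** *Suppose that*

*(a) $q_1,\dots,q_{m-1}$ are non-creating, which always holds for $m=1$, or*

*(b) $s$ is a $\forall\exists$-shape.*

*Then Algorithm 1 returns YES if and only if $(\mathcal S_{\mathrm{in}},Q)\models s$. In case (a), it takes doubly exponential time. In case (b), it takes triply exponential time, and doubly exponential time for each fixed $m$.*

**Theorem 7 (Optimality).** *For candidate shapes with positive constraints, shape inference is*

*(a) 2ExpTime-hard when $Q$ is one SGCQ whose pattern is a disjoint union of paths, and*

*(b) 3ExpTime-hard for pipelines of unbounded length assembled from three fixed SGCQs.*

Entailment in $\mathcal{ALCHOI}$ is in ExpTime [10], and ExpTime differs from 2ExpTime. Hence a procedure that builds $\mathcal{ALCHOI}$ axioms in polynomial time and then tests entailment, as the one in [1] does, cannot be both sound and complete.

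**Theorem 8 (Dichotomy).** *For every constraint $\phi$ without identifier tests, exactly one of the following holds.*

1. *$\phi$ is equivalent to a $\forall\exists$-constraint. Inference of shapes with constraint $\phi$ is then in 3ExpTime, for arbitrary input shapes, pipelines, and targets.*
2. *There are a label $\mathsf{Tgt}$, an SGCQ $q_1$, and a non-creating SGCQ $q_2$ such that it is undecidable, given $\mathcal S_{\mathrm{in}}$, whether $(\mathcal S_{\mathrm{in}},(q_1,q_2))\models\langle\mathsf{Tgt},\phi\rangle$.*

*Given $\phi$, one can decide which case holds. The second holds already for $\phi=\exists^{\rightarrow}\neg l$.*

## 4 A Family of Mappings to First-Order Logic

Fix an instance of size $n$. From now on, we consider only the tests mentioned in the instance, together with $k$ whenever $k{=}v$ is mentioned. A single letter may denote a tuple of first-order variables. Equality of tuples is componentwise.

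### 4.1 Graph Mapping

We represent elements by triples. The triple for an edge includes its endpoints, so their uniqueness needs no axiom.

The signature has ternary predicates $\mathsf D,\mathsf N,\mathsf E$, and $\mathsf P_t$ for each test $t$. Its constants are $0$, $1$, a constant $\mathrm{tag}_x$ for each fresh variable $x$, and a triple $\bar c$ for each identifier $c$. A *definition* $X:=\delta$ of a ternary predicate $X$ is the sentence
$$\neg\exists u\,(X(u)\wedge\neg\delta(u))\ \wedge\ \neg\exists u\,(\delta(u)\wedge\mathsf D(u)\wedge\neg X(u)).$$
It is in GNFO if $\delta$ is. If $\delta$ holds only within $\mathsf D$, it states that $X$ and $\delta$ coincide.

**Definition 9 (Graph Axioms).** The set $\Sigma_{\mathrm{graph}}$ of GNFO sentences states the following.

1. $\mathsf D$ is the disjoint union of $\mathsf N$ and $\mathsf E$.
2. $\mathsf E(e,a,b)$ implies $\mathsf N(a,a,a)\wedge\mathsf N(b,b,b)$.
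3. $\mathsf P_t$ is contained in $\mathsf N$ or $\mathsf E$, according to the kind of $t$, and $\mathsf P_{k=v}\subseteq\mathsf P_k$.
4. $\mathsf P_c:=(u=\bar c\wedge\mathsf N(u))$ for node identifiers, and likewise with $\mathsf E$ for edge identifiers.
5. The constants $0$, $1$, and $\mathrm{tag}_x$ are pairwise distinct, and so are the triples $\bar c$.

**Definition 10 (Descriptions).** A *description* $\Delta$ of width $w$ consists of formulas $\mathrm{node}(u)$, $\mathrm{edge}(z,x,y)$, and $\mathrm{has}_t(u)$ over $w$-tuples. It *describes* $G$ in a structure if the elements of $G$ can be coded injectively by $w$-tuples so that these formulas define exactly the nodes, the edges with their sources and targets, and the elements satisfying $t$.

The *initial description* $\Delta_0$ has width 3. It is given by $\mathrm{node}=\mathsf N$, $\mathrm{has}_t=\mathsf P_t$, and
$$\mathrm{edge}(z,x,y)=\mathsf E(z)\wedge x=(z_2,z_2,z_2)\wedge y=(z_3,z_3,z_3).$$

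### 4.2 Shape Mapping

The standard translation $\mathrm{st}^\Delta_\phi(u)$ commutes with the Boolean connectives, maps $t$ to $\mathrm{has}_t(u)$, and satisfies
$$\mathrm{st}^\Delta_{\exists^{\rightarrow}\psi}(u)=\exists z,y\,(\mathrm{edge}(z,u,y)\wedge\mathrm{st}^\Delta_\psi(z)),$$
$$\mathrm{st}^\Delta_{\Rightarrow\psi}(u)=\exists x,y\,(\mathrm{edge}(u,x,y)\wedge\mathrm{st}^\Delta_\psi(y)).$$
The cases $\exists^{\leftarrow}$ and $\Leftarrow$ are symmetric. For an input shape, put
$$\mathrm{valid}(\langle t,\phi\rangle)=\neg\exists u\ \mathrm{st}^{\Delta_0}_{t\wedge\neg\phi}(u).$$
Each inner negation concerns a single element $u'$. We add the guard $\mathsf D(u')$ to it, which gives a GNFO sentence with the same meaning.

### 4.3 Query Mapping

Let $\Delta$ have width $w$, and read each pattern variable as a $w$-tuple. For a template variable $x$, let $\bar x$ list the pattern variables of its rule. Let $M_x(\bar x)$ be the pattern of that rule, written as a conjunction of $\mathrm{node}$, $\mathrm{edge}$, and $\mathrm{has}_t$ formulas. Following (T), put
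$$\mathrm{loc}_{x,t}=\begin{cases}\text{true}&\text{if }t\in\mathrm{Add}(x),\\ \mathrm{has}_t(x)&\text{if }t\in\mathrm{Keep}(x)\setminus\mathrm{Add}(x),\\ \text{false}&\text{otherwise.}\end{cases}$$

If $q$ is non-creating, let $\mathrm{code}(x)=x$. Otherwise, let $\mathrm{code}(x)$ be $(0,x)$ for bound $x$ and $(\mathrm{tag}_x,\bar x)$ for fresh $x$, padded with zeros to length $1+nw$.

**Definition 11 (Query Mapping).** The description $q[\Delta]$ consists of
$$\begin{aligned}
\mathrm{node}'(u)&=\bigvee_{x\text{ node variable}}\exists\bar x\,(M_x\wedge u=\mathrm{code}(x)),\\
\mathrm{has}'_t(u)&=\bigvee_{x\text{ of the kind of }t}\exists\bar x\,(M_x\wedge u=\mathrm{code}(x)\wedge\mathrm{loc}_{x,t}),\\
\mathrm{edge}'(u,u_1,u_2)&=\bigvee_{x\text{ edge variable}}\exists\bar x\,\big(M_x\wedge u=\mathrm{code}(x)\\
&\qquad\qquad\wedge u_1=\mathrm{code}(\mathrm{src}(x))\wedge u_2=\mathrm{code}(\mathrm{tgt}(x))\big),
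\end{aligned}$$
where $x$ ranges over the template variables of $q$.

## 5 Shape Inference for Pipelines

Iterating Definition 11 describes $Q(G)$. The translation of $s$ over that description is usually not in GNFO, because no atom guards the code of a new element. We give two ways around this. Throughout, $s=\langle t_s,\phi_s\rangle$ and $\theta=t_s\wedge\neg\phi_s$.

### 5.1 Encoding Arbitrary Shapes

Suppose that only $q_m$ may create elements. We store the truth values of constraints at old elements in predicates. At new elements, we compute them within a single match.

For each template variable $y$ of $q_m$ and each subconstraint $\psi$ of $\theta$ of the same kind, take a first-order variable $b_{y,\psi}$. We write $[y,\psi]$ for the equality $b_{y,\psi}=1$.

**Definition 12 (Local Formulas).** We extend $\mathrm{loc}_{x,t}$ to constraints by
$$\begin{aligned}
\mathrm{loc}_{x,\top}&=\text{true}, & \mathrm{loc}_{x,\neg\psi}&=\neg[x,\psi],\\
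\mathrm{loc}_{x,\psi\wedge\psi'}&=[x,\psi]\wedge[x,\psi'], & \mathrm{loc}_{x,\Rightarrow\psi}&=[\mathrm{tgt}(x),\psi],\\
\mathrm{loc}_{x,\exists^{\rightarrow}\psi}&=\bigvee_{z:\ \mathrm{src}(z)=x}[z,\psi].
\end{aligned}$$
Here $z$ ranges over the edge variables of the template. The cases $\Leftarrow$ and $\exists^{\leftarrow}$ are symmetric.

Let $\mathrm{val}_{y,\psi}$ be $X_\psi(y)$ if $y$ is bound, where $X_\psi$ is a new ternary predicate, and $\mathrm{loc}_{y,\psi}$ if $y$ is fresh. Put
$$\mathrm{Sat}_{x,\phi}(\bar x)=M_x\wedge\exists\bar b\,\Big(\mathrm{loc}_{x,\phi}\wedge\bigwedge_{y,\psi}\big([y,\psi]\leftrightarrow\mathrm{val}_{y,\psi}\big)\Big).$$
Here $y$ ranges over the template variables of the rule of $x$, and $\psi$ over the proper subconstraints of $\phi$ of the kind of $y$. The tuple $\bar b$ lists the corresponding variables $b_{y,\psi}$.

**Definition 13 (Encoding for Case (a)).** The set $\Sigma'$ contains the following definitions.

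1. For $i=1,\dots,m-1$, with the formulas of $q_i[\Delta_{i-1}]$,
$$\mathsf N_i:=\mathrm{node}'(u),\qquad\mathsf E_i:=\exists x,y\ \mathrm{edge}'(u,x,y),\qquad\mathsf P_{i,t}:=\mathrm{has}'_t(u).$$
The description $\Delta_i$ is $\Delta_0$ with these predicates in place of $\mathsf N,\mathsf E,\mathsf P_t$.
2. For each subconstraint $\phi$ of $\theta$, with $\mathrm{Sat}$ formed for $q_m$ over $\Delta_{m-1}$,
$$X_\phi:=\bigvee_{x\text{ bound, of the kind of }\phi}\exists\bar x\,(\mathrm{Sat}_{x,\phi}\wedge u=x).$$

The sentence $\mathrm{viol}$ is $\bigvee_x\exists\bar x\ \mathrm{Sat}_{x,\theta}$, where $x$ ranges over all template variables of $q_m$ of the kind of $s$.

### 5.2 Encoding $\forall\exists$-Shapes

If $s$ is a $\forall\exists$-shape, a violation involves a bounded number of witnesses. We can name their codes by constants, which need no guards.

**Definition 14 (Encoding for Case (b)).** Let $\Sigma'=\emptyset$ and $\Delta=q_m[\cdots q_1[\Delta_0]\cdots]$. Rewrite $\theta$ as an $\exists\forall$-constraint $W$, and rename the bound variables of $\exists u\ \mathrm{st}^\Delta_W(u)$ apart. Obtain $\mathrm{viol}$ by deleting every quantifier that is not under a negation and replacing its variable by a new constant.

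### 5.3 Example

Consider Example 4 with no input shapes. Write $M$ for the pattern formula and $\phi$ for the constraint of $s_{\mathsf{peer}}$. The predicate $X_{\mathsf{Agent}}(u)$ is equivalent to $\exists\bar x\,(M\wedge(u=x\vee u=y))$.

In each match, $[z,\mathsf{peer}]$ holds because the template sets this label, and $[z,{\Rightarrow}\mathsf{Agent}]$ holds because $X_{\mathsf{Agent}}(y)$ does. Thus $X_\phi(u)$ is equivalent to $\exists\bar x\,(M\wedge u=x)$. A violation would be a member of $X_{\mathsf{Agent}}$ outside $X_\phi$. The symmetry of $M$ excludes this, so Algorithm 1 returns YES.

## 6 Metatheory

We first establish that the mappings and encodings are exact. Each proof sketch in this section is expanded in Appendix A.

**Proposition 15 (Correctness of the Mappings).**

1. *In every finite model of $\Sigma_{\mathrm{graph}}$, $\Delta_0$ describes some graph. Every graph is described by $\Delta_0$ in some such model.*
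2. *If $\Delta$ describes $G$ in such a model, then $\mathrm{st}^\Delta_\phi$ holds at the code of an element of the kind of $\phi$ exactly when the element satisfies $\phi$. Moreover, $q[\Delta]$ describes $q(G)$.*

*Proof sketch.* The solutions of $M_x$ are the codes of matches, so Definition 11 restates Definition 3 and (T). See A.1. ∎

**Proposition 16 (Exactness of the Encodings).** *The sentences in $\Sigma\cup\Sigma'\cup\{\mathrm{viol}\}$ can be written in GNFO, in time $n^{O(1)}$ in case (a) and $n^{O(m)}$ in case (b). They have a finite model if and only if $(\mathcal S_{\mathrm{in}},Q)\not\models s$.*

*Proof sketch.* In case (a), an element satisfies $\phi$ exactly when $\mathrm{loc}_{x,\phi}$ holds at one of its occurrences, and a new element has only one occurrence. In case (b), only sentences are negated in $\mathrm{viol}$. See A.2. ∎

*Proof of Theorem 6.* Apply Theorem 5 to the conjunction of the sentences in Proposition 16. ∎

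*Proof sketch for Theorem 7.* Input shapes store configurations of an alternating machine in the leaves of binary trees. One query and a shape can compare leaf addresses of polynomial length. In a pipeline, each step doubles the length that can be compared. See A.4. ∎

We turn to the dichotomy. Fix an identifier-free constraint $\phi$. Let $\Theta$ contain its tests, together with $k$ whenever $k{=}v$ occurs. Write $\mathrm{tests}_G(u)$ for the set of members of $\Theta$ that hold at $u$ in $G$.

A *weakening* of a graph $C$ is a graph $B$ formed by some of the elements of $C$, with the same endpoints, such that $\mathrm{tests}_B(u)\subseteq\mathrm{tests}_C(u)$ for all $u$ in $B$. If $B$ contains the node $a$, then $C+_aB$ is the disjoint union of $C$ and $B$ with the two copies of $a$ identified. The shared node has the attributes of $a$ in $C$.

**Definition 17 (Fragility).** The constraint $\phi$ is *fragile* if there are a graph $C$ without self-loops, a weakening $B$ containing a node $a$, and an element $u$ of $C$, such that $\phi$ fails at $u$ in $C$ but holds at $u$ in $C+_aB$.

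For example, $\exists^{\rightarrow}\neg l$ is fragile. Let $C$ be a single $l$-labelled edge from $u=a$ to another node, and let $B$ be the same edge without its label.

**Proposition 18.** *If $\phi$ is fragile, then case 2 of Theorem 8 holds.*

*Proof sketch.* The first query creates a gadget for each corner of a would-be grid. The second turns it into $C$ if the corner closes to a square, and into $B$ otherwise. The shape is violated exactly when there is a corner and all corners close. See A.5. ∎

**Proposition 19.** *If $\phi$ is not fragile, then it is equivalent to a $\forall\exists$-constraint.*

*Proof sketch.* We describe each failure of $\phi$ by an $\exists\forall$-constraint. Up to unravelling, any other element with this description arises from the original by attaching redundant branches. Since $\phi$ is not fragile, it still fails there. See A.6. ∎

*Proof of Theorem 8.* By Propositions 18 and 19 and Theorem 6(b), at least one case holds. They exclude each other, because the first makes the problem in the second decidable.

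To find the applicable case, search in parallel for a witness of fragility and for an equivalent $\forall\exists$-constraint. A proposed witness can be checked directly. A proposed equivalence can be checked by applying Theorem 5 to the standard translation over $\Delta_0$. One of the searches succeeds. ∎

In case 2, the negative instances can be enumerated by searching for a counterexample graph. The positive instances therefore cannot be enumerated, so they have no sound and complete effective proof system.

The same reduction gives two further limits on Theorem 6(a). Both are proved in A.7.

**Corollary 20.** *Fix $m$ and $J\subseteq\{1,\dots,m\}$. Consider pipelines of length $m$ in which only the queries $q_i$ with $i\in J$ may create elements. Inference of arbitrary shapes for these pipelines is decidable if and only if $J\subseteq\{m\}$.*

**Proposition 21.** *If input shapes may also require at most one outgoing edge with a given label, inference is undecidable for one fixed SGCQ and one fixed candidate shape.*

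## 7 Related Work

The closest work is that of Seifer et al. [1, 2], from which we take the problem and the languages. Their methods are implemented on top of description logic reasoners. We have not implemented ours.

Exact static analysis is known for other transformation languages. Boneva et al. [7] prove that type checking is ExpTime-complete for transformations defined by acyclic conjunctive two-way regular path queries, under schemas with participation constraints. Their setting has path expressions and cardinality bounds, which ours lacks. It has neither cyclic patterns nor nested Boolean constraints. Ahmetaj et al. [8] decide, for fragments of SHACL, whether updates preserve validity. They rewrite shapes backwards through the updates, and Definition 11 applies the same general idea to queries that create an element for each match. Recent work on combining shapes with rules [9] concerns the validation of a given graph.

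Our upper bounds rest on the decidability of GNFO [5, 6]. That conjunctive patterns combine decidably with negation on single elements is due to ten Cate and Segoufin [11]. Coding new objects by tagged tuples is standard and corresponds to the node constructors of [7].

The lower bounds adapt known devices: tiling games [12], configurations stored in tree leaves [13], and the doubling technique behind the 3ExpTime-hardness of containment in nonrecursive Datalog [14] (see also [15]). The undecidability proof uses the usual description of grids by closing corners [16] and a spy point [17]. Unravellings and characteristic formulas are standard tools for modal preservation theorems [18]. To our knowledge, the fragility criterion and its use to classify shape inference are new.

## 8 Conclusion

Shape inference for SGCQ and sProGS is 2ExpTime-complete for one query. It remains so for unions and for pipelines in which only the last query creates elements. For arbitrary pipelines, inference of $\forall\exists$-shapes is 3ExpTime-complete. Up to equivalence, no other identifier-free constraint admits exact inference for all pipelines and targets.

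Two questions remain open. One is how the dichotomy changes when constraints mention identifiers. The other is whether the decision procedures extend to the path expressions of full ProGS.

## Appendix A: Proofs

### A.1 Mappings (Proposition 15)

*Part 1.* Given a finite model, take the triples in $\mathsf N$ as nodes and those in $\mathsf E$ as edges. The edge $(e,a,b)$ leads from $(a,a,a)$ to $(b,b,b)$. Assign labels and values as $\mathsf P_l$ and $\mathsf P_{k=v}$ prescribe. Give each member of $\mathsf P_k$ one further value for $k$ that the instance does not mention. Give the member of $\mathsf P_c$, if there is one, the identifier $c$, and give all other elements unmentioned identifiers. By Definition 9, this is a graph described by $\Delta_0$.

Conversely, given $G$, let the domain consist of its elements and enough spare points. Code a node $a$ by $(a,a,a)$ and an edge $e$ by $(e,\mathrm{src}(e),\mathrm{tgt}(e))$, and interpret the predicates accordingly. Interpret $\bar c$ as the code of $c$ if $c$ occurs in $G$. Use distinct spare points for all remaining constants. This structure satisfies $\Sigma_{\mathrm{graph}}$, and $\Delta_0$ describes $G$ in it.

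*Part 2.* The claim about $\mathrm{st}$ follows by induction on $\phi$.

The solutions of $M_x$ are exactly the codes of the matches of the rule of $x$. Code the element $\mu(x)$ of $q(G)$ by the value of $\mathrm{code}(x)$ at $\mu$. The code of an old element depends only on its previous code, and determines it. The code of a new element determines its unique occurrence. The first coordinate separates old from new elements. The coding is thus well defined and injective. Now $\mathrm{node}'$ and $\mathrm{edge}'$ are correct by Definition 3, and $\mathrm{has}'_t$ is correct by (T). ∎

### A.2 Encodings (Proposition 16)

Let $\Delta_0$ describe $G$ in a finite model $\mathfrak A$ of $\Sigma_{\mathrm{graph}}$. By Proposition 15, $\mathfrak A\models\Sigma$ exactly when $G$ is valid for $\mathcal S_{\mathrm{in}}$. For exactness, it therefore suffices to show that $\mathfrak A$ has an expansion satisfying $\Sigma'\cup\{\mathrm{viol}\}$ if and only if some element of $Q(G)$ satisfies $\theta$.

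*Case (a), syntax.* Expand the biconditionals in $\mathrm{Sat}$ and push their negations to the atoms. Each negated atom is either $b_{y,\psi}=1$, which has one variable, or $X_\psi(y)$ with $y$ bound. To the latter we add the guard $\mathsf D(y)$, which follows from $M_x$ and the earlier axioms and definitions. Every definition refers to earlier ones only through predicate names. The total size is thus polynomial.

*Case (a), exactness.* The definitions are nonrecursive, and each defining formula holds only within $\mathsf D$. So $\mathfrak A$ has exactly one expansion satisfying $\Sigma'$. Let $G'=q_{m-1}(\cdots q_1(G)\cdots)$ and $O=q_m(G')$. Non-creating queries preserve the codes and endpoints of the elements they retain. Hence $\Delta_{m-1}$ describes $G'$, by Proposition 15.

Say that $\mathrm{loc}_{x,\phi}$ is *true at* a match $\mu$ if it holds when each $[y,\psi]$ is read as "$\mu(y)$ satisfies $\psi$ in $O$". We claim:

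> **(L)** An element $u$ of $O$ satisfies $\phi$ if and only if $\mathrm{loc}_{x,\phi}$ is true at $\mu$ for some occurrence $(x,\mu)$ of $u$.

For tests, this is (T). For $\top$, $\neg$, $\wedge$, $\Rightarrow$, and $\Leftarrow$, every occurrence gives the correct truth value, and $u$ has at least one occurrence.

For $\exists^{\rightarrow}\psi$, any edge leaving $u$ has an occurrence $(z,\mu)$, and then $(\mathrm{src}(z),\mu)$ is an occurrence of $u$. Conversely, if $(x,\mu)$ is an occurrence of $u$ and $\mathrm{src}(z)=x$, then $\mu(z)$ leaves $u$. The case $\exists^{\leftarrow}\psi$ is symmetric. This proves (L).

We now prove two statements by induction on $\phi$.

1. $\mathrm{Sat}_{x,\phi}$ defines the matches at which $\mathrm{loc}_{x,\phi}$ is true.
2. $X_\phi$ consists of the elements of $G'$ that belong to $O$ and satisfy $\phi$ there.

Fix a match $\mu$. The biconditionals in $\mathrm{Sat}_{x,\phi}$ hold exactly when every $[y,\psi]$ in them has its intended truth value. For bound $y$, this is statement 2 for $\psi$. For fresh $y$, it follows from (L) by an inner induction on $\psi$. Indeed, $(y,\mu)$ is the only occurrence of $\mu(y)$, and $\mathrm{loc}_{y,\psi}$ refers only to proper subconstraints of $\psi$.

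The intended values can be realized because $0\neq1$. This proves statement 1. Statement 2 follows from (L), since the occurrences of old elements are exactly those with bound variables.

By statement 1 and (L), $\mathrm{viol}$ holds exactly when some element of $O$ satisfies $\theta$.

*Case (b).* The formulas of $\Delta$ are existential and negation-free. After $i$ queries, the width $w_i$ is at most $3(n+1)^i$. Each formula of Definition 11 has at most $n$ disjuncts. Each disjunct consists of $O(n)$ formulas of the previous description and $O(nw_i)$ further symbols. Hence $\Delta$ and $\exists u\ \mathrm{st}^\Delta_W(u)$ can be constructed in time $n^{O(m)}$.

By Proposition 15, this sentence holds exactly when some element of $Q(G)$ satisfies $\theta$. Its quantifiers outside negations are existential and lie only under $\wedge$, $\vee$, and $\exists$. They can be moved to the front, so the sentence holds exactly when some interpretation of the new constants satisfies $\mathrm{viol}$. Every negation in $\mathrm{viol}$ is applied to an existential negation-free sentence. Thus $\mathrm{viol}$ is in GNFO. ∎

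### A.3 A Notation for SGCQs

We write $A(x)$ for "node $x$ has label $A$", and $r(x,y)$ for "an $r$-labelled edge leads from $x$ to $y$". A *clause* has the form $\text{head}\leftarrow\text{body}$. The body is a conjunction of such atoms. The head is a conjunction of binary atoms and may contain variables that are absent from the body.

A finite list of clauses denotes a *single* SGCQ, as follows. Rename the clauses apart. Put all bodies into the pattern, with a separate edge variable for each binary atom. For each head atom $r(x,y)$, put $(x,y){:}(z,\{\oplus r\})$ into the template, with a new fresh variable $z$. Finally, add a component $(x_*,\emptyset)$ with a new variable $x_*$ to both pattern and template.

A match of this SGCQ combines a node with one match of each body. Definition 3 therefore gives two cases.

- If some body has no match in $G$, the result is empty. In particular, the empty graph stays empty.
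- Otherwise, the result consists of the nodes of $G$ with their attributes and, for each match of each body, at least one copy of the corresponding head. Each copy has its own new edges, with one label each, and its own new nodes, without attributes.

The empty graph is valid for every shape.

### A.4 Lower Bounds (Theorem 7)

A *corridor system* consists of a finite set $\mathbb T$ of tiles, relations $H,V_0,V_1\subseteq\mathbb T^2$, and sets $I,F\subseteq\mathbb T$. A *row* of width $L$ is a word in $\mathbb T^L$ whose consecutive tiles are related by $H$ and whose last tile is in $F$. A *solution* is a set of rows with two properties. It contains a row whose first tile is in $I$. For each of its rows $\rho$ and each $d\in\{0,1\}$, it contains a row $\rho'$ with $(\rho_j,\rho'_j)\in V_d$ at all positions $j$.

**Lemma 22.** *Given a corridor system and $p\geq 1$ in unary, solvability at width $2^\ell$ is 2ExpTime-hard for $\ell=p$ and 3ExpTime-hard for $\ell=2^p$.*

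*Proof.* These classes equal alternating exponential and alternating doubly exponential space, respectively [19]. Take a machine that halts on all branches, with its input built into its states. Choose $p$, polynomial in the input length, so that it uses at most $L=2^\ell$ cells.

We may assume that the initial configuration is $\#\,(s_0,\square)\,\square\cdots\square$ and that the head never visits $\#$. We may also assume that each configuration has successors numbered 0 and 1, with halting configurations as their own successors. A symbol of successor $i$ is then a function $f_i(a,b,c)$ of the old symbol $b$ and its neighbours $a,c$. Here $f_i(a,\#,c)=\#$, and the right neighbour of the last cell counts as $\square$.

The tiles are the tuples $(a,b,c,i_0,i_1,\epsilon)$, with $i_0,i_1,\epsilon\in\{0,1\}$, subject to the following conditions.

- The symbol $b$ carries no rejecting state.
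- If $b$ carries a universal state, then $(i_0,i_1)=(0,1)$.
- If $\epsilon=1$, then $c=(s_0,\square)$ when $b=\#$, and $c=\square$ otherwise.

The relation $H$ links $(a,b,c,i_0,i_1,\epsilon)$ to all tiles $(b,c,c',i_0,i_1,\epsilon)$. The relation $V_d$ links it to all tiles with second entry $f_{i_d}(a,b,c)$. The set $I$ is given by $b=\#$ and $\epsilon=1$, and the set $F$ by $c=\square$.

A row *spells* the word of its second entries. A row starting in $I$ spells the initial configuration. If a row spells a reachable configuration, then any $V_d$-related row spells its successor $i_d$.

Suppose that the machine accepts. For each reachable configuration from which it accepts, take a row with $\epsilon=0$ whose moves $i_0,i_1$ preserve acceptance. Add such a row with $\epsilon=1$ for the initial configuration. These rows form a solution.

Suppose that the machine rejects and a solution exists. A row of the solution that spells a reachable, non-halting configuration from which the machine rejects has a successor row spelling a configuration from which it also rejects. Since all branches halt, some row contains a rejecting state. No tile allows this. ∎

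**Input shapes.** We use node labels $\mathsf{Root}$, $\mathsf{Tree}$, $\mathsf{Bit}_0$, $\mathsf{Bit}_1$, and $\mathsf{First}_\tau,\mathsf{Last}_\tau$ for tiles $\tau$. Another $\lceil\log_2(\ell+1)\rceil$ labels store a *depth* in binary. A *hub* is a $\mathsf{Tree}$ node of depth 0. Shapes with targets $\mathsf{Tree}$ and $\mathsf{Root}$ state the following.

1. Each $\mathsf{Tree}$ node has exactly one label $\mathsf{First}_\tau$ and exactly one label $\mathsf{Last}_{\tau'}$. We call $(\tau,\tau')$ its *ends*. At depth $\ell$, we require $\tau=\tau'$.
2. Let a $\mathsf{Tree}$ node have depth $j<\ell$ and ends $(\tau,\tau')$. For some $(\sigma,\sigma')\in H$, it has incoming $\mathsf{up}$ edges from $\mathsf{Tree}$ nodes of depth $j+1$: one with $\mathsf{Bit}_0$ and ends $(\tau,\sigma)$, and one with $\mathsf{Bit}_1$ and ends $(\sigma',\tau')$.
3. The second end of each hub is in $F$. For $d=0,1$, each hub has a $\mathsf{next}_d$ edge to a hub.
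4. Each $\mathsf{Root}$ is a hub whose first end is in $I$.

In item 2, an edge constraint compares the two depths bit by bit, using $\Leftarrow$ and $\Rightarrow$. The shapes have size polynomial in $|\mathbb T|$ and $\log\ell$.

Two $\mathsf{up}$-walks $x_0,\dots,x_i$ and $y_0,\dots,y_i$ *agree* if $x_j$ and $y_j$ share a $\mathsf{Bit}$ label for every $j<i$. A *conflict* consists of agreeing walks of length $\ell$ such that, for some $d$ and some $(\tau,\tau')\notin V_d$,
$$\mathsf{next}_d(x_\ell,y_\ell),\quad\mathsf{Tree}(x_0),\quad\mathsf{First}_\tau(x_0),\quad\mathsf{First}_{\tau'}(y_0).$$

*A valid graph with a $\mathsf{Root}$ and no conflict yields a solution.* For each hub $h$, repeatedly choose witnesses for item 2. This gives nodes $h_\alpha$ for all bit strings $\alpha$ of length at most $\ell$. Consider the tiles of the nodes $h_\beta$, where $\beta$ has length $\ell$ and extends $\alpha$, in lexicographic order. By induction on $\ell-|\alpha|$, they form an $H$-consistent word whose first and last tiles are the ends of $h_\alpha$. Thus $h$ determines a row.

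If $\mathsf{next}_d(h,h')$ holds for hubs $h,h'$, then the chosen walks from $h_\beta$ to $h$ and from $h'_\beta$ to $h'$ agree. As there is no conflict, the two rows are related by $V_d$. The rows of all hubs form a solution.

*A solution yields such a graph.* Take one complete binary tree of depth $\ell$ for each row, with the row at its leaves and with the labels and $\mathsf{up}$ edges described above. Hubs have no $\mathsf{Bit}$ label, and all other nodes have exactly one. For each $d$, add one $\mathsf{next}_d$ edge from each hub to the hub of a $V_d$-successor row. Label the hub of a row starting in $I$ with $\mathsf{Root}$. This *canonical graph* is valid and has no conflict. Each of its nodes starts at most one $\mathsf{up}$-walk of any given length.

Both reductions use the positive edge constraint
$$\mathrm{clash}=\bigvee_{d}\ \bigvee_{(\tau,\tau')\notin V_d}(\mathsf{step}_d\wedge{\Leftarrow}\mathsf{First}_\tau\wedge{\Rightarrow}\mathsf{First}_{\tau'}).$$

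**Part (a).** Let $\ell=p$. The query consists of the following clauses, for $d=0,1$, where $\mathsf{up}^\ell$ abbreviates a path of $\ell$ atoms:
$$\begin{aligned}
\mathsf{all}(r,x)&\leftarrow\mathsf{Root}(r),\mathsf{Tree}(x),\\
\mathsf{up}(x,y)&\leftarrow\mathsf{up}(x,y),\\
\mathsf{step}_d(x,y)&\leftarrow\mathsf{up}^\ell(x,h),\mathsf{next}_d(h,h'),\mathsf{up}^\ell(y,h').
\end{aligned}$$
Its pattern is a disjoint union of paths, ignoring edge directions. Put $\beta_{0,b}=\mathsf{Bit}_b$ and $\beta_{j+1,b}=\exists^{\rightarrow}(\mathsf{up}\wedge{\Rightarrow}\beta_{j,b})$, and let
$$\mathrm{same}=\bigwedge_{j<\ell}\ \bigvee_{b\in\{0,1\}}({\Leftarrow}\beta_{j,b}\wedge{\Rightarrow}\beta_{j,b}),$$
$$s=\langle\mathsf{Root},\ \exists^{\rightarrow}(\mathsf{all}\wedge{\Rightarrow}\exists^{\rightarrow}(\mathrm{clash}\wedge\mathrm{same}))\rangle.$$

Suppose that the result for a valid graph $G$ violates $s$. The result is nonempty, so all bodies match and $G$ has a $\mathsf{Root}$. A conflict in $G$ would produce an edge that leaves a $\mathsf{Tree}$ node and satisfies $\mathrm{clash}\wedge\mathrm{same}$. Then $s$ would hold. So $G$ has no conflict, and a solution exists.

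Conversely, all bodies match in a canonical graph. Since walks are unique there, an edge satisfying $\mathrm{clash}\wedge\mathrm{same}$ would come from a conflict. The result therefore violates $s$.

**Part (b).** Let $\ell=2^p$. We use three fixed SGCQs, with $b$ and $d$ ranging over $\{0,1\}$:
$$\begin{aligned}
q_{\mathrm{start}}:\quad&\mathsf{next}_d(x,y)\leftarrow\mathsf{next}_d(x,y),\\
&\mathsf{up}(x,y)\leftarrow\mathsf{up}(x,y),\\
&\mathsf{eq}(x,y)\leftarrow\mathsf{Bit}_b(x),\mathsf{Bit}_b(y);\\[3pt]
q_{\mathrm{double}}:\quad&\mathsf{next}_d(x,y)\leftarrow\mathsf{next}_d(x,y),\\
&\mathsf{up}(x,z)\leftarrow\mathsf{up}(x,y),\mathsf{up}(y,z),\\
&\mathsf{eq}(x,y)\leftarrow\mathsf{eq}(x,y),\mathsf{up}(x,x'),\mathsf{up}(y,y'),\mathsf{eq}(x',y');\\[3pt]
q_{\mathrm{end}}:\quad&\mathsf{all}(r,x)\leftarrow\mathsf{Root}(r),\mathsf{Tree}(x),\\
&\mathsf{step}_d(x,y)\leftarrow\mathsf{eq}(x,y),\mathsf{up}(x,h),\mathsf{next}_d(h,h'),\mathsf{up}(y,h').
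\end{aligned}$$
The pipeline is $q_{\mathrm{start}}$, then $p$ copies of $q_{\mathrm{double}}$, then $q_{\mathrm{end}}$. The candidate shape is that of part (a) without $\mathrm{same}$.

Suppose that the graph after $i$ doublings is nonempty. Induction on $i$, splitting walks into halves, gives two facts.

- $\mathsf{up}(x,y)$ holds exactly when the input has an $\mathsf{up}$-walk of length $2^i$ from $x$ to $y$.
- $\mathsf{eq}(x,y)$ holds if agreeing walks of length $2^i$ start at $x$ and $y$ in the input. For a canonical input, the converse also holds. For $i=0$, this is because every node with a $\mathsf{Bit}$ label has an $\mathsf{up}$ edge. The induction step uses the uniqueness of walks.

If the final result for a valid input violates the shape, then no intermediate graph is empty. As in part (a), the input has a $\mathsf{Root}$ and no conflict, so a solution exists.

On a canonical input, all bodies match at every stage, because the trees have depth $2^p$ and each leaf address occurs in every tree. An edge satisfying $\mathrm{clash}$ would come from a conflict, so the result violates the shape.

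In both parts, the corridor system is solvable exactly when inference fails. Both complexity classes are closed under complement, so Lemma 22 completes the proof. ∎

### A.5 Fragile Constraints (Proposition 18)

A *homomorphism* $f$ between graphs preserves kinds and endpoints and satisfies $\mathrm{tests}(x)\subseteq\mathrm{tests}(f(x))$. It is *exact* if equality holds for all $x$. It is *full at* a node $x$ if every edge leaving $f(x)$ is the image of an edge leaving $x$, and likewise for entering edges. A *folding* is an exact homomorphism that is full at all nodes.

The *rank* of a constraint is its nesting depth of $\exists^{\rightarrow}$ and $\exists^{\leftarrow}$. Distances ignore edge directions. The distance from an edge is the distance from its nearer endpoint.

**Lemma 23.** *Let $f$ be an exact homomorphism that is full at all nodes at distance less than $d$ from an element $u$. Then $u$ and $f(u)$ satisfy the same constraints over $\Theta$ of rank at most $d$. In particular, foldings preserve the truth value of $\phi$.*

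*Proof.* Use induction on the constraint, for all $u$ and $d$ at once. Exactness handles tests, and the Boolean cases are immediate. For $\Rightarrow$ and $\Leftarrow$, the hypothesis passes to the endpoints of $u$ with the same $d$. For $\exists^{\rightarrow}$, we have $d\geq1$. So $f$ maps the edges leaving $u$ onto those leaving $f(u)$, and each of the former satisfies the hypothesis with $d-1$. The case $\exists^{\leftarrow}$ is symmetric. ∎

**Input shapes.** A *domino system* is a finite set $\mathbb T$ with relations $H,V\subseteq\mathbb T^2$. A *tiling* is a map $\mathbb N^2\to\mathbb T$ under which horizontal neighbours are related by $H$ and vertical neighbours by $V$. It is *periodic* if it is invariant under shifts by $(p,0)$ and $(0,p)$ for some $p\geq1$. We use the theorem of Gurevich and Koryakov [20] (see also [16, Section 3.1]): no decidable set contains all systems with a periodic tiling and no system without a tiling.

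All labels introduced below are chosen outside $\phi$. For a domino system, let $\mathcal S_{\mathrm{in}}$ require the following of each $\mathsf{Root}$ node.

- It has exactly one tile label, does not have the label $\mathsf{Tgt}$, and satisfies no test in $\Theta$.
- It has an outgoing $\mathsf{hor}$ edge and an outgoing $\mathsf{ver}$ edge.
- All its outgoing $\mathsf{hor}$ and $\mathsf{ver}$ edges lead to $\mathsf{Root}$ nodes, and respect $H$ and $V$, respectively.

A *corner* is a triple $(x,y,z)$ with $\mathsf{Root}(x)$, $\mathsf{hor}(x,y)$, and $\mathsf{ver}(x,z)$. It is *closed* if $\mathsf{ver}(y,w)$ and $\mathsf{hor}(z,w)$ hold for some $w$. A graph is *confluent* if it has a $\mathsf{Root}$ and all its corners are closed.

A periodic tiling gives a valid confluent graph, namely a torus. Conversely, a valid confluent graph gives a tiling. Start at a $\mathsf{Root}$ node $g(0,0)$, and follow $\mathsf{hor}$ and $\mathsf{ver}$ edges to define $g$ on the two axes. Then let $g(i+1,j+1)$ close the corner $(g(i,j),g(i+1,j),g(i,j+1))$, and read off the tile labels. Hence it is undecidable whether a valid confluent graph exists.

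**The queries.** Let $C,B,a,u$ witness the fragility of $\phi$. Take a variable $f$ and a variable $x_c$ for each node $c$ of $C$. Let $K$ consist of the atoms

- $\mathsf{at}_c(f,x_c)$ for each node $c$ of $C$, and
- $\mathsf{is}_e(x_{\mathrm{src}(e)},x_{\mathrm{tgt}(e)})$ for each edge $e$ of $C$.

The SGCQ $q_1$ is given by the clauses
$$\begin{aligned}
\mathsf{hor}(x,y)&\leftarrow\mathsf{hor}(x,y),\\
\mathsf{ver}(x,y)&\leftarrow\mathsf{ver}(x,y),\\
K,\ \mathsf{right}(f,y),\ \mathsf{top}(f,z)&\leftarrow\mathsf{Root}(x_a),\mathsf{Root}(x),\mathsf{hor}(x,y),\mathsf{ver}(x,z).
\end{aligned}$$
We call each copy of the last head a *gadget*. It has an *owner* $x_a$ and a corner $(x,y,z)$. Its nodes $f$ and $x_c$, for $c\neq a$, are new.

When $K$ is used as a pattern, let $x_e$ be the edge variable of the atom $\mathsf{is}_e$. Let $K'$ be a copy of $K$ with all variables primed. The pattern of $q_2$ is
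$$K,\quad K',\quad\mathsf{right}(f',y),\ \mathsf{top}(f',z),\ \mathsf{ver}(y,w),\ \mathsf{hor}(z,w).$$
Its template consists of the following components:

- for each element $c$ of $B$, a component for $x_c$ that adds $\mathrm{tests}_B(c)$;
- for each element $c$ of $C$, a component for $x'_c$ that adds $\mathrm{tests}_C(c)$, and also adds $\mathsf{Tgt}$ if $c=u$.

A test $k$ is added by setting $k$ to a value not mentioned in $\phi$. The query $q_2$ is non-creating. Neither query depends on the domino system.

**Correctness.** Let $G$ be valid and let $O=q_2(q_1(G))$. We show that $O$ violates $\langle\mathsf{Tgt},\phi\rangle$ exactly when $G$ is confluent.

If $G$ has no closed corner, then $O$ is empty. In this case $G$ is not confluent, since every $\mathsf{Root}$ has a corner. So assume that some corner is closed. Then all bodies of $q_1$ match, and every $\mathsf{Root}$ owns at least one gadget for every corner.

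The matches of $K$ in $q_1(G)$ correspond exactly to the gadgets. Indeed, the node $f$ determines each node $x_c$ through its unique $\mathsf{at}_c$ edge. Since $C$ has no self-loops, each $x_e$ has an endpoint that is a new node of this gadget, so $x_e$ is determined as well. The rest of the pattern matches exactly the gadgets with a closed corner.

Consequently, up to attributes that $\Theta$ does not test, $O$ is a disjoint union with one part for each $\mathsf{Root}$ node $r$. This part has a copy of $C$ for each gadget of $r$ with a closed corner, and a copy of $B$ for each other gadget of $r$. All these copies are glued at $a=r$. There is at least one copy of $C$, so $\mathrm{tests}_O(r)=\mathrm{tests}_C(a)$. The elements labelled $\mathsf{Tgt}$ are exactly the copies of $u$ in the copies of $C$.

If all corners are closed, sending each copy to $C$ is a folding $O\to C$. By Lemma 23, $\phi$ fails at all $\mathsf{Tgt}$ elements, and there is at least one.

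If some corner is not closed, every part contains copies of both $C$ and $B$. Sending each copy to its original is then a folding $O\to C+_aB$. By Lemma 23, $\phi$ holds at all $\mathsf{Tgt}$ elements. ∎

### A.6 Non-Fragile Constraints (Proposition 19)

Assume that $\phi$ is not fragile. We first show that a failure of $\phi$ survives the attachment of a redundant branch.

**Lemma 24.** *Let $A$ be a graph without self-loops, and let $a$ be a node of $A$. Let $f:Y\to A$ be a homomorphism with $f^{-1}(a)=\{b\}$. Form $A+_aY$ by gluing a disjoint copy of $Y$ to $A$ at $b=a$, keeping the attributes of $a$. If $\phi$ fails at $u$ in $A$, then it fails at $u$ in $A+_aY$.*

*Proof.* Let $Y$ have $k$ elements. Build $C$ from one copy of $a$ and $k$ copies of every other node of $A$. For each edge of $A$ and each choice of copies of its endpoints, add $k$ parallel copies of that edge. All copies inherit their attributes. Then $C$ has no self-loops, and the projection $C\to A$ is a surjective folding.

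Number the elements of $Y$. Send $b$ to $a$, and send any other node $y$ with number $i$ to the $i$-th copy of $f(y)$. Send an edge $e$ with number $i$ to the $i$-th copy of $f(e)$ between the images of its endpoints. This injective homomorphism identifies $Y$ with a weakening $B$ of $C$.

Since $a$ has only one copy, the projection extends to a folding $C+_aB\to A+_aY$. Let $\hat u$ be a copy of $u$. By Lemma 23, $\phi$ fails at $\hat u$ in $C$. As $\phi$ is not fragile, it fails at $\hat u$ in $C+_aB$. By Lemma 23 again, it fails at $u$ in $A+_aY$. ∎

**Characteristic constraints.** By induction on $i$, there are finitely many constraints over $\Theta$ of rank at most $i$, up to equivalence. Conjunctions and disjunctions below are taken over representatives.

Let $x$ be an element of a graph $G$. Let $\mathrm{lit}(x)$ be the conjunction of the tests in $\Theta$ of its kind that hold at $x$ and the negations of those that fail. For a node $x$, let $\mathrm{neg}_i(x)$ be the conjunction of all $\neg P$, where $P$ is a positive node constraint over $\Theta$ of rank at most $i$ that fails at $x$. Define $\chi_0(x)=\mathrm{lit}(x)\wedge\mathrm{neg}_0(x)$ and
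$$\begin{aligned}
\chi_{i+1}(x)=\mathrm{lit}(x)\wedge\mathrm{neg}_{i+1}(x)
&\wedge\bigwedge_{e:\ \mathrm{src}(e)=x}\exists^{\rightarrow}\big(\mathrm{lit}(e)\wedge{\Rightarrow}\chi_i(\mathrm{tgt}(e))\big)\\
&\wedge\bigwedge_{e:\ \mathrm{tgt}(e)=x}\exists^{\leftarrow}\big(\mathrm{lit}(e)\wedge{\Leftarrow}\chi_i(\mathrm{src}(e))\big).
\end{aligned}$$
For an edge $e$, define
$$\chi_i(e)=\mathrm{lit}(e)\wedge{\Leftarrow}\chi_i(\mathrm{src}(e))\wedge{\Rightarrow}\chi_i(\mathrm{tgt}(e)).$$
Each $\chi_i(x)$ is an $\exists\forall$-constraint of rank at most $i$ that holds at $x$.

Let $d$ be the rank of $\phi$. We claim that $\neg\phi$ is equivalent to the disjunction of the constraints $\chi_d(u)$, over all graphs $G$ and all elements $u$ at which $\phi$ fails. This disjunction is finite up to equivalence, so the claim proves the proposition.

One direction holds because $u$ satisfies $\chi_d(u)$. For the other, suppose that $\phi$ fails at $u$ in $G$ and that $u'$ satisfies $\chi_d(u)$ in $G'$. We must show that $\phi$ fails at $u'$.

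**Unravelling.** For a node $x$, let $T_i(G,x)$ be the tree of all walks of length at most $i$ from $x$. Each step of a walk traverses an edge forwards or backwards, and immediate returns are allowed. A walk has the attributes of its last node. It is joined to each one-step extension by a copy of the traversed edge, with its original orientation and attributes. The *depth* of a walk is its length.

If $u$ is a node, let $T=T_d(G,u)$, and let $u_0$ be its root. If $u$ is an edge, form $T$ by joining the roots of disjoint copies of $T_d(G,\mathrm{src}(u))$ and $T_d(G,\mathrm{tgt}(u))$ with a copy $u_0$ of $u$.

The projection $\pi:T\to G$ is exact, and it is full at all nodes of depth less than $d$. By Lemma 23, $\phi$ fails at $u_0$ in $T$.

Choose witnesses for $\chi_d(u)$ in $G'$, from the top down. This gives an exact homomorphism $g:T\to G'$ with $g(u_0)=u'$, such that $g(w)$ satisfies $\chi_{d-j}(\pi(w))$ for each node $w$ of depth $j$.

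**Attaching the missing branches.** For a node $w$ of $T$ of depth $j$, let $Y_w=T_{d-j}(G',g(w))$. There is a positive constraint $P_w$ of rank at most $d-j$ that holds at a node exactly when some homomorphism from $Y_w$ sends the root to that node. It is built from the leaves upwards: conjoin the tests of each element, and use $\exists^{\rightarrow}(\dots\wedge{\Rightarrow}\dots)$ or $\exists^{\leftarrow}(\dots\wedge{\Leftarrow}\dots)$ for each child.

The node $g(w)$ satisfies both $P_w$ and $\mathrm{neg}_{d-j}(\pi(w))$. Hence $P_w$ holds at $\pi(w)$. So there is a homomorphism $Y_w\to G$ that sends the root to $\pi(w)$.

Lift this homomorphism to $T$ by sending each node of $Y_w$ to the walk $w$ extended by the image of the branch leading to that node. The lift sends depth $i$ to depth $j+i\leq d$. In particular, it sends only the root to $w$.

Now glue the trees $Y_w$ to their nodes $w$, one after another, and call the result $T^*$. Each intermediate graph is a tree containing $T$, so Lemma 24 applies at each step. Thus $\phi$ fails at $u_0$ in $T^*$.

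Finally, $g$ and the projections $Y_w\to G'$ combine to an exact homomorphism $T^*\to G'$. Let $w$ have depth $j$ in $T$. A node of depth $i\geq0$ in $Y_w$ has distance $j+i$ from $u_0$. If $j+i<d$, then $i<d-j$, so the projection of $Y_w$ is already full at this node. Every node of $T^*$ lies in some $Y_w$. Lemma 23 therefore applies, and $\phi$ fails at $u'$. ∎

### A.7 Further Limits (Corollary 20 and Proposition 21)

*Proof of Corollary 20.* If $J\subseteq\{m\}$, apply Theorem 6(a). Otherwise, choose $i\in J$ with $i<m$. Take the two queries of A.5 for $\exists^{\rightarrow}\neg l$, with the one-edge witness given after Definition 17, and place them at positions $i$ and $i+1$.

Fill the other positions with the non-creating SGCQ whose pattern and template are both $\{(x,\emptyset),(y,y'){:}(z,\emptyset)\}$. It returns its input if that has an edge, and the empty graph otherwise.

If the padded pipeline produces a violation, no intermediate graph is empty, so the padding has changed nothing. If the two original queries produce a violation on a valid input, then the input, the intermediate graph, and the result all have edges, so the padding again changes nothing. The padded problem is therefore undecidable. ∎

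*Proof of Proposition 21.* Take the input shapes of A.5 with $\Theta=\emptyset$. Require in addition that each $\mathsf{Root}$ has at most one outgoing $\mathsf{hor}$ edge and at most one outgoing $\mathsf{ver}$ edge. Tori satisfy these requirements, so the existence of a valid confluent graph remains undecidable. Each $\mathsf{Root}$ now starts exactly one corner.

Consider the SGCQ
$$\begin{aligned}
\mathsf{all}(r,x)&\leftarrow\mathsf{Root}(r),\mathsf{Root}(x),\\
\mathsf{sq}(x,x)&\leftarrow\mathsf{hor}(x,y),\mathsf{ver}(x,z),\mathsf{ver}(y,w),\mathsf{hor}(z,w).
\end{aligned}$$
Its result on a valid graph violates
$$\langle\mathsf{Root},\ \exists^{\rightarrow}(\mathsf{all}\wedge{\Rightarrow}\neg\exists^{\rightarrow}\mathsf{sq})\rangle$$
exactly when there is a $\mathsf{Root}$ and the corner of every $\mathsf{Root}$ is closed, that is, exactly when the graph is confluent. ∎
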